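\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\qed}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}
\newcommand{\Proof}{\noindent{\bf Proof. }}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{The highest mean opinion in a nonlinear opinion model:\\ exact value, hardness, and nearly optimal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}: Reynolds and Torres bounded the mean equilibrium opinion of a nonlinear model over all symmetric nonnegative connectivity matrices, and gave a condition for their bound to be attained. We determine the supremum for all positive conviction and stubbornness parameters. It is the largest of finitely many explicit numbers, and it is approached by weighted paths. When stubbornness does not increase with conviction, it has a closed form and is attained. For any number of agents we characterize when polarization is optimal and when consensus is optimal, and we show that deciding the latter is coNP-complete. Computing the supremum is strongly NP-hard and admits no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. Nevertheless, for rational data and each fixed $\varepsilon>0$, a network within a factor $1-\varepsilon$ of the supremum can be constructed in polynomial time.

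\medskip
\noindent{\bf AMS Subject Classification: 91D30, 90C26, 68Q17.}

\section{Introduction}

The average opinion of a community depends on who talks to whom. When agents resist persuasion in a nonlinear way, a link can raise one opinion by more than it lowers another, so the choice of links can move the average while every personal conviction stays fixed. We study this effect in the model
\begin{equation}\label{model}
x_i'=\sum_{j=1}^N a_{ij}(x_j-x_i)+f_i(x_i),\qquad f_i(t)=\sigma_i t(u_i-t),\qquad i=1,\dots,N,
\end{equation}
of \cite{LRS,ReTu}. Here $u_i>0$ is the conviction of agent $i$ and $\sigma_i>0$ is its stubbornness. The matrix $A=(a_{ij})$ ranges over the set $\cA$ of symmetric nonnegative matrices with zero diagonal. For each $A\in\cA$ there is exactly one equilibrium $x^*(A)$ with positive coordinates (see \cite{ReTu}, applied to each connected component). Let $\cM(A)$ be the mean of its coordinates. The highest mean opinion ({\bf HMO}) is
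$$\cH=\sup_{A\in\cA}\cM(A).$$

Reynolds and Torres \cite{RT} introduced this optimization problem. They proved that
\begin{equation}\label{oldbound}
\cH\le \cM^*:=\frac1{2N}\Big(\sum_i u_i+\sqrt{\textstyle\sum_i\sigma_i^{-1}}\,\sqrt{\textstyle\sum_i\sigma_iu_i^2}\Big),
\end{equation}
and found the only vector that can be an equilibrium with mean $\cM^*$. Their main result \cite[Theorem 4]{RT} is a partial-sum test for this vector to be an equilibrium, assuming that its coordinates are distinct. They also solved the cases of two agents and of equal stubbornness. When the test fails they propose to prune agents or to strengthen links. They work this out when only the agent of least conviction has a different stubbornness, and give guidelines otherwise. This leaves the question: {\bf for arbitrary $u$ and $\sigma$, what is the HMO, and how can a network that approaches it be found?}

In ecology, \eqref{model} is the logistic patch model and $N\cM(A)$ is the total biomass. Its dependence on dispersal is studied in \cite{EBMS,RuTo}, and two patches are treated in detail in \cite{GL,JOSP}. For the linear Friedkin--Johnsen model, several intervention problems are known to be NP-hard \cite{BKO,GTT}. Those problems ask for a discrete selection of links or agents, whereas here all weights vary freely and cost nothing. We know of no earlier determination of $\cH$ for general parameters, or of its complexity.

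Section \ref{s2} describes the opinion profiles that networks can produce. In Section \ref{s3} we compute $\cH$ for all parameters as a finite maximum and identify the optimal profiles. Section \ref{s4} improves \eqref{oldbound} to an explicit bound that is exact when stubbornness does not increase with conviction. Section \ref{s5} extends the two-agent trichotomy of \cite{RT} to every $N$. Sections \ref{s6} and \ref{s7} show that, for rational data, the problem is strongly NP-hard but has a polynomial-time approximation scheme. Section \ref{s8} collects the conclusions.

\section{Attainable opinion profiles}\label{s2}

A {\it profile} is a vector $x\in[0,\infty)^N$. For $t\ge0$ we write
$$|x|=\sum_i x_i,\qquad S_t(x)=\{i:x_i>t\},\qquad F_x(t)=\sum_{i\in S_t(x)}f_i(x_i).$$
We call $x$ {\it admissible} if $F_x(t)\ge0$ for all $t\ge0$. The definition also applies to subcommunities. Admissible profiles of disjoint subcommunities combine into an admissible profile, because their functions $F$ add.

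A profile is admissible if and only if the agents can be numbered so that
\begin{equation}\label{ordered}
x_1\ge\dots\ge x_N,\qquad \sum_{i\le k}f_i(x_i)\ge0\quad(k=1,\dots,N).
\end{equation}
Indeed, \eqref{ordered} clearly implies admissibility. Conversely, list agents with equal opinions by nonincreasing $f_i(x_i)$. Along each run of equal opinions the partial sums are concave in $k$ and nonnegative at both ends, hence nonnegative. Since \eqref{ordered} implies $x_1\le u_1$, admissible profiles form a compact subset of $[0,\max_i u_i]^N$.

The next lemma combines the path construction of \cite[Theorem 4]{RT} with the usual comparison principle for subsolutions. Inequalities between vectors are coordinatewise.

\begin{lemma}\label{path}
Every equilibrium $x^*(A)$ is admissible. Conversely, if $y$ is admissible and $0<\theta<1$, there is $A\in\cA$ supported on a path with $x^*(A)\ge\theta y$. For rational $u,\sigma,y,\theta$, this matrix is rational and computable in polynomial time.
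\end{lemma}

\Proof
Let $x=x^*(A)$. Summing the equilibrium equations over a set $S$ gives
\begin{equation}\label{cut}
\sum_{i\in S}f_i(x_i)=\sum_{i\in S,\ j\notin S}a_{ij}(x_i-x_j),
\end{equation}
which is nonnegative for $S=S_t(x)$.

For the converse, order $y$ as in \eqref{ordered}, let $y_1,\dots,y_n$ be its positive coordinates, and leave the other agents isolated. Put $\theta_k=1-(1-\theta)k/N$ and $z_k=\theta_ky_k$, so that $z_1>\dots>z_n$. We have $f_k(z_k)\ge\theta_kf_k(y_k)$, and the $\theta_k$ are positive and decreasing. Summation by parts therefore gives $G_k:=\sum_{i\le k}f_i(z_i)\ge0$. Define
$$a_{k,k+1}=a_{k+1,k}=\frac{G_k}{z_k-z_{k+1}}\qquad(k<n),$$
with all other entries zero. At $z$, the right-hand side of \eqref{model} equals $0$ for $k<n$ and $G_n\ge0$ for $k=n$. Let $x=x^*(A)$, and suppose that $c=\max_{j\le n}z_j/x_j>1$ is attained at $k$. Since $f_k(cx_k)<cf_k(x_k)$,
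$$0\le\sum_{j\le n}a_{kj}(z_j-z_k)+f_k(z_k)<c\Big(\sum_{j\le n}a_{kj}(x_j-x_k)+f_k(x_k)\Big)=0,$$
which is absurd. Hence $x_k\ge z_k\ge\theta y_k$ for all $k\le n$.
\qed

We also need the test of \cite{RT} in a form that allows equal opinions and disconnected networks.

\begin{proposition}\label{realize}
A positive profile $x$ equals $x^*(A)$ for some $A\in\cA$ if and only if $F_x(0)=0$ and
\begin{equation}\label{tie}
F_x(t)+\sum_{i:\,x_i=t}\min\{f_i(t),0\}\ge0\qquad\text{for all }t>0.
\end{equation}
\end{proposition}

\Proof
For necessity, apply \eqref{cut} to the whole community and to $S_t(x)\cup\{i:x_i=t,\ f_i(t)<0\}$. For sufficiency, regard the positive numbers $f_i(x_i)$ as supplies and the negative ones as demands. Run through the opinion values from the top, meeting each demand from unused supplies of agents with strictly higher opinions. This is possible by \eqref{tie}, and no supply is left at the end because $F_x(0)=0$. If $i$ gives an amount $w_{ij}>0$ to $j$, set $a_{ij}=a_{ji}=w_{ij}/(x_i-x_j)$. With all other entries zero, $x$ is an equilibrium.
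\qed

\section{Exact value of the HMO}\label{s3}

An admissible profile that maximizes $|x|$ will be called {\it optimal}. Optimal profiles exist by compactness. By Lemma \ref{path}, they satisfy $|x|=N\cH$. Let $J=[\min_i u_i,\max_i u_i]$.

\begin{lemma}\label{opt}
An optimal profile $x$ satisfies $F_x(0)=0$, and $x_i\ge u_i/2$ and $x_i\in J$ for all $i$.
\end{lemma}

\Proof
If $x_i<u_i/2$, replacing $x_i$ by $u_i/2$ increases $|x|$ and decreases no value of $F_x$. If $F_x(0)>0$, the agents with the lowest opinion can be raised slightly, all together, without losing admissibility. Both are impossible. Since $F_x(0)=0$, the sum of $f_i(x_i)$ over the agents with the lowest opinion is nonpositive. One of them therefore has $x_i\ge u_i$, and so $x\in J^N$.
\qed

A {\it group} $\cG$ is a nonempty family of disjoint nonempty sets of agents, called {\it clusters}. For $C\in\cG$ put
$$n_C=\#C,\qquad s_C=\sum_{i\in C}\sigma_i,\qquad r_C=\sum_{i\in C}\sigma_iu_i,$$
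and define
\begin{equation}\label{tC}
p_\cG=\left(\frac{\sum_{C\in\cG}r_C^2/s_C}{\sum_{C\in\cG}n_C^2/s_C}\right)^{1/2},\qquad t_C=\frac{r_C+p_\cG n_C}{2s_C}.
\end{equation}
The group is {\it feasible} if
\begin{equation}\label{feas}
\sum_{C\in\cG:\ t_C>t}\frac{r_C^2-p_\cG^2n_C^2}{s_C}\ge0\qquad\text{for all }t\ge0.
\end{equation}
A {\it division} is a collection of feasible groups in which every agent occurs exactly once. Its profile gives the opinion $t_C$ to each member of $C$. Different groups will need no links between them, while a cluster represents agents held at a common opinion.

\begin{theorem}\label{exact}
For all positive $u$ and $\sigma$,
\begin{equation}\label{formula}
\cH=\frac1{2N}\max_{\mathcal D}\ \sum_{\cG\in\mathcal D}\left(\sum_{C\in\cG}\frac{n_Cr_C}{s_C}+\sqrt{\sum_{C\in\cG}\frac{n_C^2}{s_C}}\ \sqrt{\sum_{C\in\cG}\frac{r_C^2}{s_C}}\right),
\end{equation}
where $\mathcal D$ ranges over all divisions. Moreover:
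\begin{itemize}
\item[(i)] The optimal profiles are exactly the profiles of the maximizing divisions.
\item[(ii)] Every optimal profile is a limit of equilibria of matrices supported on a path.
\item[(iii)] Some $A\in\cA$ attains $\cH$ if and only if some optimal profile satisfies \eqref{tie}.
\end{itemize}
\end{theorem}

\Proof
By \eqref{tC},
$$\sum_{i\in C}f_i(t_C)=t_C(r_C-s_Ct_C)=\frac{r_C^2-p_\cG^2n_C^2}{4s_C}.$$
Thus \eqref{feas} says that the profile of the group is admissible. The profile of a division is then admissible, and its mean is the expression maximized in \eqref{formula}. To prove \eqref{formula} and (i), it remains to show that every optimal profile $x$ comes from a division.

Let $t_1>\dots>t_L$ be the distinct coordinates of $x$, let $C_k=\{i:x_i=t_k\}$, and put
\begin{equation}\label{Pk}
P_k=\sum_{i\in C_1\cup\dots\cup C_k}f_i(x_i).
\end{equation}
Then $P_k\ge0$, and $P_L=0$ by Lemma \ref{opt}. Cut the list $C_1,\dots,C_L$ after each $k$ with $P_k=0$, and let $\cG=\{C_a,\dots,C_b\}$ be one of the pieces. The point $(t_a,\dots,t_b)$ lies on the boundary of the solid ellipsoid $\sum_{k=a}^b z_k(r_{C_k}-s_{C_k}z_k)\ge0$, that is,
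$$\sum_{k=a}^b s_{C_k}\Big(z_k-\frac{r_{C_k}}{2s_{C_k}}\Big)^2\le\frac14\sum_{k=a}^b\frac{r_{C_k}^2}{s_{C_k}}.$$
Move this point slightly within the ellipsoid. The order of the levels is unchanged, $P_a,\dots,P_{b-1}$ stay positive, and no other $P_k$ decreases. The profile therefore stays admissible. Hence $(t_a,\dots,t_b)$ is a local maximizer of $\sum_k n_{C_k}z_k$ on the ellipsoid, and by convexity a global one. The equality case of the Cauchy--Schwarz inequality shows that it is given by \eqref{tC}. The partial sums within $\cG$ are $P_a,\dots,P_b$, so $\cG$ is feasible. The pieces thus form a division with profile $x$.

For (ii), Lemma \ref{path} gives matrices $A_\theta$ with $x^*(A_\theta)\ge\theta x$. Since also $|x^*(A_\theta)|\le|x|$, these equilibria tend to $x$ as $\theta\to1$. Part (iii) follows from Proposition \ref{realize} and Lemma \ref{opt}.
\qed

\begin{remark}
For a single group of $N$ singletons, the expression in \eqref{formula} is $\cM^*$, and \eqref{feas} is the test of \cite[Theorem 4]{RT} with weak inequalities. Pruning an agent corresponds to making it a group by itself.
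\end{remark}

\section{A sharper explicit bound}\label{s4}

The bound \eqref{oldbound} comes from a constant Lagrange multiplier. Admissibility allows the multiplier to increase with the opinion.

\begin{lemma}\label{mult}
Let $x$ be optimal and let $\lambda:J\to\mathbb R$ be nondecreasing. Then $\sum_i\lambda(x_i)f_i(x_i)\ge0$. If $\lambda$ is of class $C^1$, this sum equals $\int_J\lambda'(t)F_x(t)\,dt$.
\end{lemma}

\Proof
In the notation of \eqref{Pk}, the sum is $\sum_{k<L}(\lambda(t_k)-\lambda(t_{k+1}))P_k$. Also, $F_x=P_k$ on $[t_{k+1},t_k)$ and $F_x=0$ outside $[t_L,t_1)$.
\qed

Number the agents so that $u_1\le\dots\le u_N$, listing equal convictions by nonincreasing stubbornness. Let $\Gamma$ be the least concave majorant of the points
$$(X_k,Y_k)=\Big(\sum_{i\le k}\sigma_i^{-1},\ \sum_{i\le k}\sigma_iu_i^2\Big),\qquad k=0,\dots,N.$$
Write $p_i^2$ for its slope on $[X_{i-1},X_i]$, where $p_1\ge\dots\ge p_N>0$. These slopes are the classical weighted nonincreasing regression of the numbers $(\sigma_iu_i)^2$; see \cite{BBBB}. Finally, put
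$$\xi_i=\frac{u_i}2+\frac{p_i}{2\sigma_i}.$$

\begin{theorem}\label{bound}
For all positive $u$ and $\sigma$ we have $\cH\le|\xi|/N\le\cM^*$, and the second inequality is strict unless $p_1=p_N$. If in addition $\sigma_1\ge\dots\ge\sigma_N$, then $\cH=|\xi|/N$, the only optimal profile is $\xi$, and $\xi=x^*(A)$ for some $A\in\cA$.
\end{theorem}

\Proof
Since $4f_i(\xi_i)=\sigma_iu_i^2-p_i^2/\sigma_i$,
$$E_k:=-\sum_{i\le k}f_i(\xi_i)=\tfrac14\big(\Gamma(X_k)-Y_k\big)\ge0,\qquad E_0=E_N=0.$$
Let $\lambda(t)$ be the largest of $1/p_1$ and the numbers $1/p_j$ with $u_j<t$. Then $\lambda(t)\le1/p_i$ for $t\le u_i$ and $\lambda(t)\ge1/p_i$ for $t>u_i$. In both cases $\lambda(t)f_i(t)\le f_i(t)/p_i$. The function $t+f_i(t)/p_i$ has its unique maximum at $\xi_i$. For an optimal $x$, Lemma \ref{mult} gives
$$|x|\le\sum_i\Big(x_i+\frac{f_i(x_i)}{p_i}\Big)\le|\xi|+\sum_i\frac{f_i(\xi_i)}{p_i},$$
and the last inequality is strict unless $x=\xi$. Cut the list of agents after each $k$ with $E_k=0$. The slope of $\Gamma$ changes only at such indices. On each piece, therefore, $p_i$ is constant and the $f_i(\xi_i)$ sum to zero. Hence $|x|\le|\xi|$.

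As $E_N=0$, the Cauchy--Schwarz inequality gives
$$\Big(\sum_i\frac{p_i}{\sigma_i}\Big)^2\le\sum_i\frac1{\sigma_i}\ \sum_i\frac{p_i^2}{\sigma_i}=\sum_i\frac1{\sigma_i}\ \sum_i\sigma_iu_i^2,$$
with equality only for constant $p_i$. This is the comparison with $\cM^*$.

Now let $\sigma$ be nonincreasing. On each piece $\xi_i$ is nondecreasing, and two agents of the piece have equal $\xi_i$ only if they have the same parameters. The sum of $f_i(\xi_i)$ over a final segment of a piece is one of the numbers $E_k\ge0$. So Proposition \ref{realize} applies to each piece separately, and $\xi$ is an equilibrium.
\qed

The last assertion covers the case of equal stubbornness solved in \cite[Theorem 5]{RT}. It also covers cases in which isolating agents cannot give the optimum.

\medskip
\noindent{\bf Example.} Let $u=(1,2,3,4)$ and $\sigma=(4,4,1,1)$. Then $(p_i^2)=(40,40,\frac{25}2,\frac{25}2)$ and
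$$\cH=\tfrac18\big(10+\sqrt{10}+5\sqrt2\big)\simeq2.529<\cM^*\simeq2.576.$$
The HMO is attained with $a_{12}=3$, $a_{34}=7/4$ and no other links. Since $\xi_i\ne u_i$ for every $i$, no optimal matrix has an isolated agent.

\section{Polarization and consensus for $N$ agents}\label{s5}

Following \cite{RT}, polarization is the equilibrium $x=u$ of the matrix $A=0$, with mean $\bar u$. Consensus is the limit of strong coupling on a connected network, in which all opinions equal $m=\sum_i\sigma_iu_i/\sum_i\sigma_i$. Both profiles are admissible. Let $\bar\sigma$ be the mean stubbornness, and put
$$\alpha_i=\sigma_i(u_i-m),\qquad \beta_i=m\bar\sigma-\sigma_i(2m-u_i).$$
Both vectors have sum zero. We write $\alpha(S)=\sum_{i\in S}\alpha_i$, and likewise for other vectors.

\begin{theorem}\label{tri}
Let $u$ and $\sigma$ be positive.
\begin{itemize}
\item[(i)] (Polarization) $\cH=\bar u$ if and only if $u_i<u_j$ always implies $\sigma_iu_i\ge\sigma_ju_j$.
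\item[(ii)] (Consensus) $\cH=m$ if and only if no set $S$ has both $\alpha(S)>0$ and $\beta(S)>0$.
\item[(iii)] (Compromise) If both conditions fail, some $A$ supported on a path has $\cM(A)>\max\{\bar u,m\}$.
\end{itemize}
\end{theorem}

\Proof
(i) Under the condition, the numbers $\sigma_iu_i$ are nonincreasing in the numbering of Section \ref{s4}. Then $p_i=\sigma_iu_i$ and $\xi=u$, so Theorem \ref{bound} gives $\cH=\bar u$. Conversely, suppose $u_i<u_j$ and $\sigma_iu_i<\sigma_ju_j$. Choose $1<c<\sigma_ju_j/(\sigma_iu_i)$, and put $x_j=u_j-\eta$, $x_i=u_i+c\eta$, and $x_k=u_k$ otherwise. For small $\eta>0$ we have $x_j>x_i$, $f_j(x_j)>0$ and
$$f_i(x_i)+f_j(x_j)=\eta(\sigma_ju_j-c\sigma_iu_i)+O(\eta^2)>0.$$
So $x$ is admissible and $|x|>|u|$.

(ii) Writing $x_i=m+y_i$ and expanding, we obtain
\begin{equation}\label{expand}
\sum_if_i(x_i)=\sum_i\beta_iy_i-m\bar\sigma\sum_iy_i-\sum_i\sigma_iy_i^2.
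\end{equation}
Suppose $\alpha(S)>0$ and $\beta(S)>0$. Take $y_i=\eta({\bf 1}_S(i)-\#S/N+c)$ with $0<c<\beta(S)/(Nm\bar\sigma)$. For small $\eta>0$, the expression \eqref{expand} is positive, and so is $\sum_{i\in S}f_i(x_i)=m\alpha(S)+O(\eta)$. Thus $x$ is admissible, and its mean is $m+c\eta>m$.

Now suppose that there is no such set. Then $u_i<2m$ for all $i$, since otherwise $\{i\}$ would be one. Let $x$ be optimal, and let $S=S_t(x)$ with $\min_ix_i\le t<\max_ix_i$. We claim that $\alpha(S)>0$. Recall that $f_i(m)=m\alpha_i$ and that $f_i$ is strictly decreasing on $[u_i/2,\infty)$. If $t\ge m$, then $u_i/2<m<x_i$ on $S$, so $m\alpha(S)>F_x(t)\ge0$. If $t<m$, then $u_i/2\le x_i<m$ outside $S$ by Lemma \ref{opt}, so
$$-m\alpha(S)=\sum_{i\notin S}f_i(m)<\sum_{i\notin S}f_i(x_i)=-F_x(t)\le0.$$
This proves the claim. It follows that $\beta(S)\le0$, and therefore
$$\sum_i\beta_iy_i=\int_{\min_ix_i}^{\max_ix_i}\beta(S_t(x))\,dt\le0.$$
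The left-hand side of \eqref{expand} vanishes by Lemma \ref{opt}. Hence $\sum_iy_i\le0$ and $\cH=m$.

Part (iii) follows from (i), (ii) and Theorem \ref{exact}(ii).
\qed

\begin{remark}
For $N=2$ and $u_1<u_2$, put $\mu=\sigma_1/\sigma_2$. The conditions in (i) and (ii) become $\mu\ge u_2/u_1$ and $u_1\mu^2+3(u_2-u_1)\mu\le u_2$, respectively. The first corrects the threshold $u_2^2/u_1^2$ stated in \cite[Theorem 3]{RT}, and agrees with the polarized example $u=(1,2)$, $\sigma=(3,1)$ given there. Sufficient conditions of the same kind as (i) are known in ecology \cite{EBMS,GHN}.
\end{remark}

\begin{remark}
The procedure in \cite[Theorem 6(3)]{RT} ends with agents $2,\dots,N-1$ isolated. They have equal stubbornness and distinct convictions. For $N\ge4$, part (i) applied to these agents shows that this final state is not optimal.
\end{remark}

\section{Hardness of the optimization}\label{s6}

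Formula \eqref{formula} and Theorem \ref{tri}(ii) both involve a combinatorial search. We show that neither can be evaluated in polynomial time unless $\mathrm P=\mathrm{NP}$. From now on the data are rational.

\begin{theorem}\label{hard}
\begin{itemize}
\item[(i)] Deciding whether $\cH=m$ is coNP-complete.
\item[(ii)] Deciding whether $\cH\ge h$, for a given rational $h$, is strongly NP-hard. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes a number in $[(1-\varepsilon)\cH,\cH]$ in time polynomial in the input size and $1/\varepsilon$. This holds even if $\max_iu_i\le1.01\min_iu_i$ and all $\sigma_i\in[1/3,1]$.
\end{itemize}
\end{theorem}

\Proof
(i) By Theorem \ref{tri}(ii), a set $S$ certifies $\cH\ne m$, so the problem is in coNP. Given positive integers $w_1,\dots,w_n$ with sum $2W$, it is NP-complete to decide whether some of them have sum $W$ ({\sc Partition} \cite{GJ}). Take $N=n+2$ pairs $(\hat\alpha_i,\hat\beta_i)$, namely
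$$(2w_i,-2w_i)\quad(i\le n),\qquad(1-2W,\ 1+2W),\qquad(-1-2W,\ -1+2W).$$
They sum to zero. If a subfamily has both coordinate sums positive, then $\hat\alpha+\hat\beta$ has positive sum over it, so it contains pair $n+1$ and omits pair $n+2$. If $T$ indexes its other members, the two sums are $1\pm2(w(T)-W)$. These are both positive exactly when $w(T)=W$. Now put $\eta=1/(100W)$ and
$$\sigma_i=1+\eta(\hat\alpha_i-\hat\beta_i),\qquad u_i=1+\eta\hat\alpha_i/\sigma_i.$$
These numbers are positive, and they give $m=\bar\sigma=1$, $\alpha=\eta\hat\alpha$ and $\beta=\eta\hat\beta$. Thus $\cH\ne m$ if and only if the {\sc Partition} instance is solvable.

(ii) We use {\sc 3-Partition}: given positive integers $w_1,\dots,w_{3n}$ with sum $nB$, can they be split into $n$ triples with sum $B$ each? This is NP-complete even when the numbers are written in unary \cite{GJ}. We may assume that $Z=nB$ exceeds any fixed constant. All constants implied by $O(\cdot)$ below are absolute. Set
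$$U=10^4,\qquad\delta=Z^{-7},\qquad\omega=Z^{-9}.$$

{\it The community.} We describe agent $i$ by numbers $e_i\in(0,1)$ and $\tau_i>0$, and set
$$\sigma_i=1-e_i,\qquad u_i=U-\frac{e_i\tau_i^2}{1-e_i},\qquad\text{so that}\quad f_i(U-s)=(U-s)\big(s-e_i(s+\tau_i^2)\big).$$
There are $3n$ {\it items}, with $e_i=\delta w_i$ and $\tau_i=7$. There are also $n$ {\it anchors}, labelled $b=1,\dots,n$, with
$$\tau_b=7+b\delta,\qquad e_b=\frac{4\tau_b-\delta B(\tau_b+49)}{\tau_b(1+\tau_b)}.$$
Put $c_b=U-\tau_b$. For any set $T$ of items,
\begin{equation}\label{balance}
f_b(c_b)+\sum_{i\in T}f_i(c_b)=c_b\big[(\#T-3)\tau_b-\delta(w(T)-B)(\tau_b+49)\big].
\end{equation}
As $Z\to\infty$, the pairs $(u_i,\sigma_i)$ tend uniformly to $(U,1)$ for items and to $(U-49,\frac12)$ for anchors. For large $Z$, therefore, the parameters obey the stated restrictions, $e_b\ge1/3$, and $[U-8,U-6]\subset J\subset[U-50,U)$.

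For $t=U-s\in J$ let $\lambda(t)=(s+1)/(st)$. Direct computation gives
$$\lambda'(t)=\frac{t-s(s+1)}{s^2t^2}\ge10^{-8}$$
and
\begin{equation}\label{square}
t+\lambda(t)f_i(t)=U+1-e_i(1+\tau_i)^2-e_i\frac{(s-\tau_i)^2}{s}.
\end{equation}
Let $\Theta=\sum_i\big(U+1-e_i(1+\tau_i)^2\big)$, the sum being over all $N=4n$ agents.

{\it A splitting gives $N\cH\ge\Theta-\omega^2/7$.} Give the opinion $c_b$ to anchor $b$ and to the $b$th triple. By \eqref{balance}, the $f_i(x_i)$ sum to zero at every level. So $x$ is admissible and $\sum_i\lambda(x_i)f_i(x_i)=0$. Summing \eqref{square} yields
$$|x|\ge\Theta-\delta Z\frac{(n\delta)^2}{7}\ge\Theta-\frac{\omega^2}7.$$

{\it If $N\cH\ge\Theta-\omega^2$, there is a splitting.} Let $x$ be optimal and $s_i=U-x_i$. By Lemma \ref{mult} and \eqref{square},
$$\sum_ie_i\frac{(s_i-\tau_i)^2}{s_i}+\int_J\lambda'F_x\,dt=\Theta-|x|\le\omega^2.$$
All terms on the left are nonnegative. Hence $|x_b-c_b|\le\sqrt{150}\,\omega<13\omega$ for each anchor, and $\int_JF_x\,dt\le10^8\omega^2$. We can thus choose points
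$$t_b^-\in[c_b-14\omega,\ c_b-13\omega],\qquad t_b^+\in[c_b+13\omega,\ c_b+14\omega]$$
at which $0\le F_x\le10^8\omega$. The intervals $(t_b^-,t_b^+]$ are disjoint, because $28\omega<\delta$. The agents with opinions in $(t_b^-,t_b^+]$ are anchor $b$ and a set $T_b$ of items. Their values $f_i(x_i)$ sum to $F_x(t_b^-)-F_x(t_b^+)=O(\omega)$. The derivatives $f_i'$ are uniformly bounded on $J$, so replacing these opinions by $c_b$ changes the sum by $O(n\omega)$. By \eqref{balance},
$$(\#T_b-3)\tau_b-\delta(w(T_b)-B)(\tau_b+49)=O(n\omega)=O(\delta/Z).$$
The second term is $O(\delta Z)$, so $\#T_b=3$ for large $Z$. Then the integer $w(T_b)-B$ is $O(1/Z)$, hence zero. The $n$ disjoint triples $T_b$ form a splitting.

Choose $Nh$ to be an integer multiple of $\omega^2/2$ in $[\Theta-\omega^2,\Theta-\omega^2/2]$. Then $\cH\ge h$ exactly when a splitting exists. The numerators and denominators of $u_i$, $\sigma_i$ and $h$ are polynomially bounded in $Z$, which proves strong NP-hardness. Finally, $\cH\le U$, so an approximation with $\varepsilon=\omega^2/(2NU)$ also distinguishes the two cases, and this $1/\varepsilon$ is polynomial in $Z$.
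\qed

\section{Construction of a nearly optimal connectivity matrix}\label{s7}

Any fixed accuracy can be reached in polynomial time, however widely the parameters are spread.

\begin{theorem}\label{ptas}
Fix $\varepsilon\in(0,1)$. There is a polynomial-time algorithm which, given positive rational $u$ and $\sigma$, returns a rational matrix $A\in\cA$ supported on a path and a rational number $h$ such that
$$(1-\varepsilon)\cH\le h\le\cM(A).$$
\end{theorem}

We assign agents to a grid of opinions by linear programming, and round the solution by the sorting method of Shmoys and Tardos \cite{ST}. Rounding may remove a large positive term from $F_x$ and destroy admissibility. To repair this, we keep a few very stubborn agents in reserve.

\medskip
\Proof
Admissibility is preserved when $u$ and $x$ are multiplied by the same positive factor. While searching for a profile we may therefore assume $\max_iu_i=1$. Let $q=\lceil9/\varepsilon\rceil$ and $\rho=1+1/q$, so that $\rho^4\le2\le\rho^q$. Let
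$$T=\{1,\rho^{-1},\dots,\rho^{-K}\},$$
where $K=O(q\log(qN))$ is least with $\rho^{-K}\le1/(qN)$. Let $v_i$ be the least integer power of $\rho$ with $v_i\ge\rho^2u_i$, and put $\phi_i(t)=\sigma_it(v_i-t)$. Call a profile {\it $v$-admissible} if it is admissible with $\phi_i$ in place of $f_i$. Since $v_i\le\rho^3u_i$, we have $f_i(\rho^{-3}t)\ge\rho^{-6}\phi_i(t)$ for $t\ge0$. Hence
\begin{equation}\label{scale}
y\text{ is $v$-admissible}\quad\Longrightarrow\quad\rho^{-3}y\text{ is admissible.}
\end{equation}

The agents with a common value $v_i=v$ form a {\it class}. Put $T_v=T\cap[v/4,v)$. This set has at most $2q$ elements, and it is nonempty for at most $K+2$ classes. In each of those classes, call the $\ell=2q(2q+1)(q+1)$ most stubborn agents {\it leaders}, breaking ties arbitrarily. If there are at most $\ell$ agents in the class, all are leaders. A class with $T_v\ne\emptyset$ and more than $\ell$ agents is {\it large}.

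\smallskip
{\it Step 1: a comparison profile.} Let $x$ be optimal, and round each $x_i$ down to $y_i\in T\cup\{0\}$. Since $|x|\ge|u|\ge1$,
$$|y|\ge|x|/\rho-1/q\ge(1-2/q)|x|.$$
If $y_i>0$, Lemma \ref{opt} gives $y_i\ge u_i/(2\rho)\ge v_i/4$. So $\phi_i(y_i)>0$ exactly when $y_i\in T_{v_i}$. Every set $S=S_t(y)$ is also of the form $S_{t'}(x)$, and $y_i\le x_i\le\rho y_i$ on it. Therefore
$$\sum_S\sigma_iy_i^2\le\sum_S\sigma_ix_i^2\le\sum_S\sigma_iu_ix_i\le\rho^{-1}\sum_S\sigma_iv_iy_i,$$
which gives
\begin{equation}\label{slack}
\sum_S\phi_i(y_i)\ge\frac1{q+1}\sum_S\sigma_iv_iy_i.
\end{equation}

Label a leader $i$ by $y_i$ if $y_i\in T_{v_i}$, and by $*$ otherwise. In each large class some label is carried by at least $2q(q+1)$ leaders. Choose $\#T_v$ of them as {\it reserves}: the least stubborn ones if the label is a number, and those with the least $y_i$ if it is $*$. They make up at most a fraction $1/(q+1)$ of the leaders of the class with that label. Let $y'$ be obtained from $y$ by moving all reserves to $0$. Then $|y'|\ge(1-1/q)|y|$.

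Reserves labelled $*$ have $\phi_i(y_i)\le0$. The leaders of a class with a given numerical label lie either all inside or all outside $S=S_t(y)$. The reserves among them carry at most a fraction $1/(q+1)$ of their total $\sigma_iv_iy_i$, and $\phi_i(y_i)\le\sigma_iv_iy_i$. By \eqref{slack}, $y'$ is $v$-admissible.

\smallskip
{\it Step 2: enumeration.} The algorithm tries every {\it guess} consisting of the following data:
\begin{itemize}
\item a set of $\#T_v$ leaders in each large class, designated as reserves;
\item a label in $T_{v_i}\cup\{*\}$ for every other leader $i$;
\item a set $I$ of $\min\{N,q^2\}$ agents, and a value in $T\cup\{0\}$ for each of them.
\end{itemize}
The number of guesses is at most
$$(2q+2)^{\ell(K+2)}\big(N(K+2)\big)^{q^2}=(qN)^{O(q^4\log q)}.$$
Let $\tau$ be the least value guessed on $I$, or $0$ if $I$ contains all agents. Let $D_i$ be the set of $t\in\{0\}\cup(T\cap[v_i/4,1])$ that meet all the following requirements that apply to $i$. A reserve must have $t=0$. A leader with a numerical label must have $t$ equal to that label, and one labelled $*$ must have $t\notin T_{v_i}$. An agent in $I$ must have its guessed value, and an agent outside $I$ must have $t\le\tau$.

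Consider the linear program in variables $z_{it}\ge0$, $t\in D_i$:
$$\text{maximize }\sum_{i,t}t\,z_{it}\quad\text{subject to}\quad\sum_tz_{it}=1\ \ \text{for all }i,\qquad\sum_i\sum_{t\ge t'}\phi_i(t)z_{it}\ge0\ \ \text{for all }t'\in T.$$
Discard the guess if this is infeasible. Otherwise let $z$ be an optimal solution, with value $\Lambda$. One guess uses the reserves and labels of Step 1 and the largest coordinates of $y'$. For that guess $y'$ defines a feasible solution, so
\begin{equation}\label{right}
\Lambda\ge|y'|,\qquad\tau\le|y'|/q^2.
\end{equation}

\smallskip
{\it Step 3: rounding.} Call $i$ {\it free} if $\#D_i>1$. For each $t\in T$, form the following lists of free agents with $t\in D_i$: one {\it negative} list of those with $\phi_i(t)<0$, and, for each class, a {\it positive} list of its members with $\phi_i(t)>0$. Sort every list by nonincreasing $|\phi_i(t)|$. We can find values $\hat y_i\in D_i$ such that $|\hat y|\ge\Lambda$ and, for every initial segment $P$ of every list at every level $t$,
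\begin{equation}\label{round}
\Big\lfloor\sum_{i\in P}z_{it}\Big\rfloor\le\#\{i\in P:\hat y_i=t\}\le\Big\lceil\sum_{i\in P}z_{it}\Big\rceil.
\end{equation}
To see this, build a network in which agent $i$ sends one unit of flow to the nodes $(i,t)$, $t\in D_i$, with profit $t$ per unit. A single arc leaves $(i,t)$. It goes to $(j,t)$ if $j$ is next after $i$ in a list at level $t$, and to a common sink otherwise. The arcs along a list carry the totals of its initial segments, and we impose the bounds in \eqref{round} on them. The vector $z$ is a feasible flow. A feasible flow problem with integer supplies and bounds has an integral optimum, computable in polynomial time \cite{Sch}. This gives $\hat y$.

Now make two changes. In each negative list at a level $t$, move the first agent with $\hat y_i=t$, if there is one, to $0$. In each large class, move one reserve from $0$ to each level of $T_v$. Call the result $\tilde y$. We claim that
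\begin{equation}\label{level}
\sum_{i:\,\tilde y_i=t}\phi_i(t)\ge\sum_i\phi_i(t)z_{it}\qquad(t\in T).
\end{equation}
Apart from the moved reserves, agents in no list at level $t$ contribute equally to both sides. Consider a list at level $t$ whose weights $|\phi_i(t)|$ are $w_1\ge\dots\ge w_k$, and put $w_{k+1}=0$. Let $d_j$ be the sum of ${\bf 1}_{\{\tilde y_i=t\}}-z_{it}$ over its first $j$ members. The weight that $\tilde y$ assigns from this list, minus the weight that $z$ assigns, is
$$\sum_{j=1}^k(w_j-w_{j+1})d_j.$$
In a negative list, \eqref{round} and the removal of the first assigned agent give $d_j\le0$ for all $j$. So this list contributes at least as much to the left of \eqref{level} as to the right. In a positive list, $d_j\ge-1$, so the deficit is at most $w_1$. A member of a positive list is free and has $t\in D_i\cap T_{v_i}$, so it is not a leader. Its class is therefore large. The reserve of that class placed at $t$ is at least as stubborn as every member of the list, so it contributes at least $w_1$. All moved reserves contribute positively, and \eqref{level} follows.

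By \eqref{level} and the constraints of the linear program, $\tilde y$ is $v$-admissible for every guess that was not discarded. Free agents lie outside $I$. Thus at most one agent was moved down from each level $t\le\tau$, and none from a higher level. Consequently
$$|\tilde y|\ge\Lambda-\sum_{t\in T,\ t\le\tau}t\ge\Lambda-(q+1)\tau.$$

\smallskip
{\it Step 4: the matrix.} Keep the profile $\tilde y$ with the largest sum over all guesses. By \eqref{right} and Step 1,
$$|\tilde y|\ge(1-2/q)|y'|\ge(1-5/q)|x|.$$
By \eqref{scale}, the profile $\rho^{-3}\tilde y$ is admissible, and its mean is at least $(1-8/q)\cH$. Undo the normalization of $u$ and apply Lemma \ref{path} to this profile with $\theta=1-1/q$. Return the resulting matrix, and let $h$ be $\theta$ times the mean of the profile. Then $\cM(A)\ge h\ge(1-9/q)\cH\ge(1-\varepsilon)\cH$. For fixed $q$ there are polynomially many guesses. Each requires one linear program and one flow computation, on rational numbers of polynomial length.
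\qed

\section{Conclusions and remarks}\label{s8}

For positive convictions and stubbornness parameters, and unrestricted symmetric nonnegative weights, we have obtained the following picture.
\begin{itemize}
\item Exact value: the HMO is given by \eqref{formula}. An optimal community splits into independent groups of clusters, and each group sits at the maximum of its own ellipsoid.
\item Explicit cases: a concave majorant improves the bound of \cite{RT}, and gives the exact answer when stubbornness does not increase with conviction.
\item Polarization and consensus: optimality of the first is decided by comparing pairs of agents, while deciding optimality of the second is coNP-complete.
\item Computation: for rational data there is a polynomial-time approximation scheme, and there is no fully polynomial one unless $\mathrm P=\mathrm{NP}$.
\end{itemize}

The algorithm of Theorem \ref{ptas} is mainly of theoretical interest, since the degree of its running time grows quickly with $1/\varepsilon$. We do not know whether this degree can be made independent of $\varepsilon$. Our constructions also use the freedom to link any two agents with any weight. The problem with a prescribed graph, or with a budget on the weights, is not addressed here.

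\end{document}
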